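# Hardness of Network Endpoint Localization and Routing Estimation under Learning Parity with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A message is routed by a Markov chain that depends on its destination, and the sensors it passes report their activations without any order. We ask whether the endpoints can be found efficiently whenever the data determine them. Assuming the hardness of learning parity with noise, the answer is no. We construct networks of polynomial size and polynomial expected path length in which the set of sensors activated by one transmission determines, with probability tending to one, which of two hosts sent the message to the other. Yet no polynomial-time algorithm does non-negligibly better than guessing, even when given the routing tables and any polynomial number of transmissions. Under the same assumption, no polynomial-time algorithm can fit a Markov chain, to any prescribed inverse-polynomial accuracy in total variation, to the visit counts of every absorbing chain of polynomial expected length. Polynomially many samples suffice for this task if time is unlimited. In contrast, when the destination is known, a linear statistic separates sources with different first-hop distributions.

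**Index Terms:** Network tomography, co-occurrence data, Markov chains, time reversal, learning parity with noise, statistical-computational gaps

## I. Introduction

Sensors placed in a communication network can often tell that a suspect message has passed, but they are too poorly synchronized to tell in what order. An observer who wants the sender and the recipient must then work from an unordered list of activations. Justice and Hero [1], continuing [2], formulated this problem for a routing model in which the next hop depends only on the current position and the destination. Their endpoint posterior is a sum over all orderings of the activated sensors. They sought estimators that scale to long paths, and proposed a recursive EM algorithm together with a polynomial-time approximation of the sum.

This paper asks whether any scalable estimator can succeed whenever success is statistically possible. Intractability of the sum would not settle the question. An estimator need not evaluate a likelihood. It may use moments or spectral statistics instead, and make up for the lost information by waiting for more transmissions. When the destination is known this strategy works for every routing table, at a cost linear in the expected path length (Theorem 1).

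Our main results show that it fails in general. Both assume the hardness of learning parity with noise (LPN), that is, of decoding a random linear code over a binary symmetric channel.

* **Localization (Theorem 2).** There are networks with two hosts in which one unordered transmission reveals the sender with probability tending to one, while polynomially many transmissions give an efficient observer only a negligible advantage. The observer knows the routing tables exactly, so probing does not help. The paths are loopless with probability tending to one.
* **Routing estimation (Theorem 3).** No algorithm whose running time is polynomial in the number of sensors, the expected path length and $1/\epsilon$ can always turn unordered activation counts into a Markov routing model that reproduces their law to within $\epsilon$.

The hard networks are specially constructed, and their paths are polynomially long. The observations are ordinary independent samples from the model.

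The construction rests on time reversal. A random walk on an undirected graph leaves the same activations as its reversal, so the direction of a message can be read only against some one-way part of the network. We place a one-way ring far from the hosts and connect it to them through undirected subnetworks called cells. The activations in a cell determine the two links by which it was crossed, but only through a noisy codeword. An unbounded observer can therefore trace the message to the ring. An efficient observer cannot tell the outgoing route from the returning one.

Estimation from shuffled random walks was studied by Rabbat, Figueiredo and Nowak [3], who gave exact and Monte Carlo EM algorithms. Gripon and Rabbat [4] analyzed graph reconstruction from such data, and Goenka, Keevash and Przybyłowski [5] studied when the trace of a simple random walk locates its source. Tsai et al. [6] showed that finding the most likely order of a worst-case set of states is NP-hard. That result does not address sampled data or other estimators. Pemmasani [7], using work on principal minors [8], showed that continuous-time chains with the same occupation law differ by reversals of the whole chain or of certain blocks. Our Lemma 6 gives a computational counterpart, in which a partial reversal can change the law and still escape efficient detection.

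Noisy parity is known to make probabilistic automata and hidden Markov models hard to learn [9], [10]. In those reductions a hidden state carries the parity, whereas here every visited state is reported. Cryptography built from shuffling [11], [12] uses parties with private memory, which a Markov route lacks. We borrow the LPN commitment of Jain et al. [13], the reduction of linear maps to constant input locality from Applebaum, Ishai and Kushilevitz [14], and the idea of amplification by parity from Yao's XOR lemma [15]. We prove the forms of these tools that we need.

Section II describes the model and treats a known destination. Section III constructs the cells, and Section IV assembles them into a layered network. Sections V and VI prove the hardness of localization and of routing estimation. Section VII discusses the scope of the results.

## II. Markov Routing Model

### A. Reports and Balanced Networks

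Let $V$ be a set of $n$ sensors. As in [1], a message with destination $d$ moves from $i$ to $j$ with probability $\theta^d_{ij}$. An endpoint pair $(s,d)$ thus determines a *routing* $(\mu,P)$, where $\mu=\theta^d_{s\cdot}$ is the first-hop distribution and $P$ is the substochastic restriction of $\theta^d$ to $V$. The *report* of a transmission is the vector $y\in\mathbb N^V$ of activation counts, and its *length* is $\sum_x y_x$. For a loopless path, the report is the activated sensor set of [1].

It is convenient to merge $s$ and $d$ into one state $*$. A *balanced network* is a strongly connected system of weights $w(x,z)\ge0$ on $V\cup\{*\}$ such that

$$w(x):=\sum_z w(x,z)=\sum_z w(z,x),\qquad w(*)=1 .$$

A transmission starts at $*$, moves with probabilities $w(x,z)/w(x)$, and stops on returning to $*$. An *edge* of weight $c$ is a pair of opposite arcs of weight $c$. The *mass* of a path $x_0,\dots,x_k$ is $w(x_0)$ times its probability, that is,

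$$\frac{w(x_0,x_1)\cdots w(x_{k-1},x_k)}{w(x_1)\cdots w(x_{k-1})}. \tag{1}$$

We use three standard facts.

* **(N1)** A transmission traverses the arc $(x,z)$ an expected $w(x,z)$ times, because $w(\cdot)$ is an invariant measure with $w(*)=1$.
* **(N2)** By (1), a path has the same mass as its reversal in the transposed network. Hence transposition preserves the law of the report.
* **(N3)** From any state, the expected time to reach $*$ is at most $n\,w_{\rm tot}/w_{\min}$, where $w_{\rm tot}$ is the total weight and $w_{\min}$ is the least positive weight. Indeed, the mean return time to $x$ is $w_{\rm tot}/w(x)$, so the mean time from $z$ to $x$ is at most $w_{\rm tot}/w(x,z)$. Sum this bound along a path leading from $*$ to the given state.

Our networks depend on a parameter $\lambda$, always taken sufficiently large. Their sizes, their positive weights and the reciprocals of those weights are bounded by polynomials in $\lambda$. By (N3), path lengths have geometric tails on a polynomial scale. All simulations can therefore be run in polynomial time with error $2^{-\lambda}$, which we ignore.

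### B. Computational Assumption

A function of $\lambda$ is *negligible* if it is $O(\lambda^{-c})$ for every $c$. Two sequences of distributions are *computationally indistinguishable* if every polynomial-size circuit family accepts them with probabilities that differ negligibly.

**LPN assumption** [16]. *There is a constant $\tau\in(0,1/2)$ such that the following holds for every polynomial $m=m(\lambda)$. Let $A_2\in\mathbb F_2^{m\times\lambda}$ and $\xi\in\mathbb F_2^\lambda$ be uniform, and let $e$ have independent Bernoulli($\tau$) coordinates. Then $(A_2,A_2\xi+e)$ is computationally indistinguishable from uniform.*

By a hybrid argument, the same holds for four independent vectors $A_2\xi+e$ sharing the matrix $A_2$.

### C. Localization with a Known Destination

The following elementary result shows that a hard example must leave the destination unknown.

**Theorem 1** *Fix a destination with a known routing table. Suppose that the first-hop distributions $\mu_s$ of the sources $s\in\Sigma$ are at pairwise $\ell_1$ distance at least $\Delta$, and that every source has expected length at most $L$. Then $O((L+1)\Delta^{-2}\log(2|\Sigma|/\epsilon))$ reports from one source identify it with probability $1-\epsilon$, in polynomial time.*

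*Proof:* Let $X_1,\dots,X_\ell$ be the path and $X_{\ell+1}=*$. For $f:V\to[-1,1]$, extended by $f(*)=0$,

$$y(I-P)f-\mu_sf=\big(f(X_1)-\mu_sf\big)+\sum_{t=1}^{\ell}\big(f(X_{t+1})-Pf(X_t)\big).$$

The right side is a stopped martingale with mean zero and variance at most $L+1$. To compare $s$ with $s'$, take $f=\operatorname{sign}(\mu_s-\mu_{s'})$. The two possible means of $y(I-P)f$ then differ by at least $\Delta$. By Chebyshev's inequality, an average over $\lceil16(L+1)/\Delta^2\rceil$ reports is closer to the correct mean with probability at least $3/4$. With a majority vote over $O(\log(2|\Sigma|/\epsilon))$ such averages, the true source wins all its comparisons with probability $1-\epsilon$. ■

## III. Commitment Cells

Put $N=2\lambda^{20}$, $K=2N$ and $\delta=1/100$. Fix an integer $\nu$ with $e^{-4\nu\delta}\le1-2\tau$, and put $m=K^{8\nu+2}$. For a matrix $A=[A_1\ A_2]\in\mathbb F_2^{m\times(K+\lambda)}$, the commitment [13] to $u\in\mathbb F_2^K$ is

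$$\operatorname{Com}(u)=A_1u+A_2\xi+e,$$

with fresh $\xi$ and $e$ as in the LPN assumption. Call $A$ *good* if $Ax$ has Hamming weight at least $m/4$ for every $x\ne0$. A uniform $A$ fails to be good with probability at most $2^{K+\lambda}e^{-m/8}\le2^{-\lambda}$.

A *cell* is an undirected weighted graph with $K$ distinguished sensors called *ports*. Each port has one *outer edge*, of weight $1/K$. A *visit* starts at a port $p$ and ends when the walk leaves by the outer edge of some port $p'$. Let $Q(p,p')$ be the probability of this exit, and let $Q(\cdot\mid p,p')$ be the conditional law of the visit's report. By (N2), both are symmetric in $p$ and $p'$.

Write $\mathbf 1_v$ for a unit vector. We build a cell whose report acts as a commitment to $u=\mathbf 1_p+\mathbf 1_{p'}$.

### A. Junctions

We first need an undirected component that can conceal one prescribed binary choice while revealing the rest of how it was crossed.

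Let $q$ be prime. The graph $H$ has vertices $(i,x)$ with *class* $i\in\mathbb Z_8$ and *label* $x\in\mathbb F_q^5\setminus\{0\}$. An edge of weight one joins $(i,x)$ to $(i+1,x')$ whenever $x\cdot x'=0$. Each vertex has $D=q^4-1$ neighbors in each adjacent class. The classes $0,1,4,5$ are *terminal*. Note that every class is adjacent to exactly one terminal class.

A *junction* of type $(v_0,v_1,v_4,v_5)$ is a copy of $H$ in which every vertex of terminal class $i$ is joined to the outside vertex $v_i$ by an edge of weight $D$. The $v_i$ need not be distinct. A *passage* is a path that enters $H$ and stops on first leaving it. Its *end classes* are the unordered pair of classes of its first and last vertices in $H$.

A passage is *special* if its interior consists of eight vertices, one from each class, that form a cycle. It is *faulty* if its interior repeats a vertex or has at least two chords in $H$. Special passages are not faulty.

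**Lemma 1** *There are absolute constants $c,C>0$ for which the following hold.*

1. *Special passages carry at least a fraction $c/q$ of the total mass of passages. Faulty passages carry at most a fraction $C/q^2$.*
2. *Among special passages with a given interior set, half the mass has end classes $\{0,1\}$ and half has end classes $\{4,5\}$.*
3. *The interior set of a non-faulty passage determines its end classes, except that $\{0,1\}$ may be confused with $\{4,5\}$.*

*Proof:* Normalize the mass to a probability. The class sequence is then an absorbing Markov chain that does not depend on $q$. Given the classes, each label after the first is uniform among the nonzero vectors orthogonal to its predecessor.

The class sequence $1,2,\dots,7,0$ has constant probability. Its last label is orthogonal to its first with probability at least $(q^3-1)/D\ge1/(2q)$. This gives the bound for special passages.

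Now fix a class sequence of length $k$ and reveal the labels $x_1,\dots,x_k$ in order. A label lies in the span of two specified earlier labels with probability at most $(q^2-1)/D\le q^{-2}$. Until this happens, no vertex repeats and any three labels are linearly independent. A chord from position $i<j-1$ to position $j$ requires $x_i\cdot x_j=0$. While independence holds, one specified chord ending at $j$ has conditional probability at most $(q^3-1)/D\le1/q$. Two specified chords ending at the same $j$ have conditional probability at most $q^{-2}$. The passage is therefore faulty with probability at most $(k^3+k^4)/q^2$. Since $k$ has geometric tails, part 1 follows.

The interior set of a special passage supports exactly four passages of this kind. The cycle is cut between classes $0,1$ or between classes $4,5$, and is traversed in either direction. By (1) the four masses are equal, which proves part 2.

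For part 3, the induced graph is a path $z_1,\dots,z_k$ with at most one chord. We compare its Hamiltonian paths that have both ends in terminal classes. With no chord there is only one, up to reversal. With a chord, a Hamiltonian path omits exactly one edge of the resulting cycle, and that edge must meet every vertex of degree three. There are three cases.

* If the chord joins two inner vertices, the omitted edge must be the chord.
* If it joins $z_1$ to an inner vertex $z_j$, the only alternative is the Pósa rotation, which replaces the end $z_1$ by $z_{j-1}$. Both are neighbors of $z_j$, so if both are terminal they have the same class. A chord at $z_k$ is treated in the same way.
* If it joins $z_1$ to $z_k$, every Hamiltonian path has adjacent ends. Adjacent terminal classes are $\{0,1\}$ or $\{4,5\}$. ■

### B. Cell Construction

Let $\mathcal C=\{(u,A_1u+A_2\xi)\}\subseteq\mathbb F_2^{K+m}$. Following the idea of [14], split each vector $\mathbf 1_{i_1}+\dots+\mathbf 1_{i_k}$ of a basis of $\mathcal C$, when $k>3$, into

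$$\mathbf 1_{i_1}+\mathbf 1_{f_1},\quad \mathbf 1_{f_1}+\mathbf 1_{i_2}+\mathbf 1_{f_2},\quad\dots,\quad \mathbf 1_{f_{k-1}}+\mathbf 1_{i_k},$$

where the $f_j$ are fresh coordinates. A combination that vanishes on the fresh coordinates uses all of these pieces or none. We obtain vectors $c_1,\dots,c_G\in\mathbb F_2^r$ of weight at most three, with $G$ and $r$ polynomial, whose span $\mathcal W$ satisfies

$$\mathcal W\cap(\mathbb F_2^{K+m}\times\{0\})=\mathcal C\times\{0\}. \tag{2}$$

The cell has a *center* $o$ and one sensor, called a *check*, for each of the $r$ coordinates. The first $K$ checks are the ports, and the next $m$ are the *noise checks*. They are connected as follows.

* Each check is joined to $o$ by $J$ disjoint paths called *spokes*. A spoke has two interior sensors and three edges of weight $3W/J$.
* Each noise check is also joined to $o$ by a *noise edge* of weight $\nu$. The center has a self-loop of weight $b$.
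* Each $c_j$ gives a *code type*, a quadruple listing the support of $c_j$ padded with $o$. Each check $v$ gives a *mask type* $(o,o,v,v)$. We install $J$ junctions of each type. Their weights are scaled so that the special passages of a type have total mass $a$ for a code type and $b$ for a mask type.

Set $\mathbf 1_o=0$. Then $\mathbf 1_{v_0}+\mathbf 1_{v_1}+\mathbf 1_{v_4}+\mathbf 1_{v_5}$ equals $c_j$ for a code type and $0$ for a mask type.

The parameters $a,b,q,W,J$ are chosen in that order. Each is polynomial in $\lambda$ and large enough in terms of the earlier ones, as specified in the proofs below. The cell is computable from $A$ in polynomial time.

### C. Cell Analysis

A *light move* is a junction passage, a traversal of a noise edge or of the self-loop, or a departure by an outer edge. The total mass $\Lambda\ge1$ of light moves does not depend on $W$ or $J$.

The spokes at a check have total weight $3W$, and a walk that enters a spoke crosses it with probability $1/3$. A walk from a check $v$ therefore reaches $o$ before starting a light move with probability at least $W/(W+\Lambda)\ge1-\Lambda/W$. A *leg at $v$* is this walk, conditioned on that event. A leg at $o$ is empty.

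Give each stay at $o$ an exponential duration of rate $w(o)$. Measured in time spent at $o$, the excursions from $o$ form a Poisson process whose intensity is their mass.

The *ideal visit* begins with a leg at the entry port and uses a modified Poisson process. Excursions with no light move keep their intensity. All others are replaced as follows. Each light move, say from $v$ to $v'$, occurs with intensity equal to its mass. It is preceded by an independent reversed leg at $v$ and, unless it is a departure, followed by an independent leg at $v'$.

Departures have total intensity one. The ideal visit thus ends at a time $t\sim\operatorname{Exp}(1)$, through a uniform port that is independent of $t$ and of the earlier excursions.

**Lemma 2** *For $W\ge4\Lambda^2K^3$, the real and ideal visits can be coupled to agree with probability at least $1-K^{-3}$. In particular, $Q(p,\cdot)$ is within $K^{-3}$ of uniform in total variation.*

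*Proof:* By (1), the real intensity of an excursion with one light move is the mass of that move times the unconditioned probabilities of its legs. It therefore lies between $1-2\Lambda/W$ and $1$ times the ideal intensity. Excursions with two or more light moves have total intensity at most $\Lambda^2/W$. The two intensities thus differ by at most $3\Lambda^2/W$ in total. Since $\mathbf Et=1$, and the initial legs disagree with probability at most $\Lambda/W$, the coupling fails with probability at most $4\Lambda^2/W$. ■

**Lemma 3** *There is a polynomial-time randomized algorithm $\operatorname{Sim}$ such that, for all $A,p,p'$, the law of $\operatorname{Sim}(A,\operatorname{Com}(\mathbf 1_p+\mathbf 1_{p'}))$ is within $1/20$ of $Q(\cdot\mid p,p')$ in total variation.*

*Proof:* By Lemma 2, we may use the ideal visit conditioned on the exit $p'$, at a cost of $O(K^{-2})$. Let $U$ consist of the time $t$, the excursions with no light move, the non-special passages, and the interior sets of the special passages. The law of $U$ does not depend on $p,p'$, and it can be sampled efficiently with error $o(1)$.

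Let $h_v$ count the legs at check $v$, other than those attached to non-special passages. Let $X$ count the traversals of noise edges and of the self-loop. The report can be generated from $(U,h,X)$ by drawing the legs independently. The count at $o$ is one plus the number of non-departing excursions, which $U$ and $X$ determine.

Write

$$h_v=h'_v+2B_v,\qquad X=X'+Y,$$

where $2B_v$ comes from the special passages of mask type $v$, and $Y$ counts self-loops. Condition on $U$, and let $k_v$ be the number of those special passages. By Lemma 1, $B_v\sim\operatorname{Bin}(k_v,1/2)$, while $Y\sim\operatorname{Poisson}(bt)$. These variables are independent of each other and of $(h',X')$. Moreover,

$$\mathbf E\Big[X'+\sum_vh'_v\Big]\le2+4\nu m+2aG, \tag{3}$$

and this bound does not depend on $b$.

Let $\mathcal E$ be the event that $t\ge\delta$, that every code type has a special passage, and that $k_v\ge b\delta/2$ for all $v$. It is determined by $U$. For large $a$ and $b$, its complement has probability at most $\delta+Ge^{-a\delta}+re^{-b\delta/8}\le2\delta$.

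A unit shift changes a unimodal law on the integers, in total variation, by its largest atom. On $\mathcal E$, the largest atoms of $B_v$ and $Y$ are at most $(b\delta/2)^{-1/2}$. By (3), for large $b$ we may replace $X'$ by $0$ and each $h'_v$ by its residue modulo two, at a total cost of at most $\delta$.

It remains to generate $h'$ modulo two. Each special code passage contributes $\mathbf 1_{v_0}+\mathbf 1_{v_1}$, plus an independent fair bit times its vector $c_j$. On $\mathcal E$, therefore,

$$h'\equiv(u,e',0)+(\text{a vector determined by }U)+(\text{an independent uniform element of }\mathcal W). \tag{4}$$

Here $u=\mathbf 1_p+\mathbf 1_{p'}$, and the coordinates of $e'$ are the parities of independent $\operatorname{Poisson}(2\nu t)$ variables. Their bias is $\mathbf E(-1)^{e'_j}=e^{-4\nu t}\le1-2\tau$. Hence $e'$ has the law of $e+e''$, where $e$ is Bernoulli($\tau$) noise and $e''$ is independent noise of bias $e^{-4\nu t}/(1-2\tau)$.

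Since $(u,A_1u+A_2\xi,0)\in\mathcal W$, the law of (4) is unchanged when $(u,e',0)$ is replaced by $(0,\operatorname{Com}(u)+e'',0)$. This expression depends on $u$ only through the commitment, and it defines $\operatorname{Sim}$. The total error is at most $3\delta+o(1)<1/20$. ■

**Lemma 4** *If $A$ is good, there is a function of the report, not necessarily efficient, that equals $\mathbf 1_p+\mathbf 1_{p'}$ with probability $1-O(1/K)$, for every entry port $p$.*

*Proof:* The following hold except with probability $O(1/K)$.

* The real and ideal visits agree, and $t\le\ln K$.
* No passage is faulty. By Lemma 1 the expected number of faulty passages is $O((aG+br)/q)$, which is at most $1/K$ for large $q$.
* No spoke or junction is entered twice. To see this, merge the outside of the cell into $*$. By (N1), the expected length of a visit from $p$ is at most $K$ times the total weight of the cell, which does not depend on $J$. Each entry chooses uniformly among $J$ copies, so Markov's inequality and a union bound suffice for large $J$.

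A spoke entered once was crossed exactly when its two interior sensors have equal counts. Each leg at $v$ crosses the spokes of $v$ once. An excursion with no light move crosses them zero or two times. The report thus gives the parity of the number of legs at every check.

By part 3 of Lemma 1, the contribution of junction passages to this parity vector is known modulo $\mathcal W$. Subtracting it leaves the coset $(u,e',0)+\mathcal W$. Choose a representative of the form $(u',z',0)$. By (2),

$$z'+A_1u'=A_1u+A_2\xi+e'\quad\text{for some }\xi .$$

Nearest-codeword decoding now returns $u$, unless $e'$ covers at least half the support of some nonzero codeword $Ax$. Given $t\le\ln K$, the noise $e'$ has bias at least $K^{-4\nu}$. Hoeffding's inequality and a union bound show that decoding fails with probability at most

$$2^{K+\lambda}\exp(-K^{-8\nu}m/8)=2^{K+\lambda}e^{-K^2/8}.\qquad ■$$

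## IV. Layered Networks

An *end* is a set of sensors with balanced internal weights, together with $N$ *slots*. Each slot is located at a sensor, and several slots may share one. We use a left end $\mathcal L$, which also contains $*$, and a right end $\mathcal R$. Both are computable from $\lambda$ in polynomial time and obey the bounds of Section II-A. We write $\mathcal L^{\mathsf T}$ and $\mathcal R^{\mathsf T}$ for the ends with their internal weights transposed.

Let $T=\lambda$ and $1\le F\le\lambda^2$. The network $\mathcal N(\mathcal L,\mathcal R)$ has layers $0,\dots,T+1$. Layer $0$ consists of the slots of $\mathcal L$, and layer $T+1$ of the slots of $\mathcal R$. Each other layer consists of $N$ copies of the cell.

Any two members of consecutive layers are joined by an edge of weight $F/N^2$, called a *link*. The $K=2N$ links at a cell are its outer edges. All weights in the cell are rescaled accordingly, which does not change $Q$. The *contracted network* is obtained by replacing each cell with a single vertex.

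### A. Recovery of Routes

A *strand* is a maximal part of a transmission that runs from a slot through cells to a slot. It is considered without its orientation.

**Lemma 5** *Let $A$ be good. A transmission can be coupled with one in the contracted network so that the following hold with probability $1-O(\lambda^{-4})$. The two make the same moves outside the cells, they traverse at most $\lambda^7$ links, and a fixed function of the report returns the set of strands.*

*Proof:* By (N1), the contracted walk traverses $2F(T+1)=O(\lambda^3)$ links in expectation. It traverses more than $\lambda^7$ with probability $O(\lambda^{-4})$. Each traversal enters a specified cell, or uses a specified link, with conditional probability at most $1/N$. So a cell or link is repeated among the first $\lambda^7$ traversals with probability $O(\lambda^{14}/N)$.

Apply Lemmas 2 and 4 to the first $\lambda^7$ visits, at a cost of $O(\lambda^7/K)$. Each activated cell has then been visited once, and its report identifies its two links. These links form the strands. ■

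### B. Concealment of Orientation

**Lemma 6** *Assume LPN, and let $A$ be uniform. For any polynomial number of independent reports, the joint laws of $A$ and the reports under $\mathcal N(\mathcal L,\mathcal R)$, $\mathcal N(\mathcal L,\mathcal R^{\mathsf T})$ and $\mathcal N(\mathcal L^{\mathsf T},\mathcal R)$ are computationally indistinguishable.*

*Proof:* The last two networks are transposes of each other. By (N2) it suffices to compare the first two.

*Step 1: Reduction to one trip.* A *trip* starts at a uniform slot $x$ of $\mathcal L$, takes a uniform link there, and runs until it returns to a slot $x'$ of $\mathcal L$. Let $y$ be its report outside $\mathcal L$. The probability of a trip is its mass divided by $F$. Since everything between the ends is undirected, (N2) shows that the law of $(x,x',y)$ with $\mathcal R^{\mathsf T}$ equals the law of $(x',x,y)$ with $\mathcal R$.

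A transmission can be generated from a supply of independent triples $(x,x',y)$. Simulate the walk in $\mathcal L$. Whenever it leaves through a slot, draw triples until one starts at that slot. The expected number of triples used is polynomial. By truncation and a hybrid argument, it suffices to show that

$$\mathrm{Adv}=\mathbf E\big[\mathcal D(A,x,x',y)-\mathcal D(A,x',x,y)\big]$$

is negligible for one trip in $\mathcal N(\mathcal L,\mathcal R)$ and any polynomial-size Boolean circuit $\mathcal D$. Trips that do not reach $\mathcal R$ contribute zero, by reversal.

*Step 2: Independent switches.* The *skeleton* of a trip is its path, including the slots it uses, with each cell visit replaced by the name of the cell. Its probability is $N^{-2}$ times a product of factors $Q(p,p')$, one for each visit, and of transition probabilities from sensors of $\mathcal R$. Given the skeleton, the visits have independent reports with laws $Q(\cdot\mid p,p')$.

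Fix a constant $c$ and put $k=\lceil c\log_2\lambda\rceil$, so that $2k+1\le T$. Consider a skeleton that reaches $\mathcal R$. Cut it just before its first entries into layers $3,5,\dots,2k+1$, and call the initial pieces $\alpha_0,\dots,\alpha_{k-1}$. Define $\beta_0,\dots,\beta_{k-1}$ in the same way from the reversed skeleton. With a bar denoting reversal, the skeleton is

$$\alpha_0\cdots\alpha_{k-1}\ \gamma\ \bar\beta_{k-1}\cdots\bar\beta_0 .$$

Both $\alpha_j$ and $\beta_j$ end in layer $2j+2$ and never go beyond it. For $j\ge1$ they begin in layer $2j+1$. The middle piece $\gamma$ begins and ends in layer $2k+1$.

For $1\le i\le k$, let $\sigma_i$ exchange $\alpha_j$ with $\beta_j$ for all $j<i$. Consecutive layers are completely joined, so the result is a skeleton, and its decomposition consists of the exchanged pieces. The $\sigma_i$ are thus commuting involutions, and each exchanges $x$ with $x'$.

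The map $\sigma_i$ changes the unordered port pairs of at most four visits. These are the last visits of $\alpha_{i-1}$ and $\beta_{i-1}$, and the first visits of $\alpha_i$ and $\beta_i$ (the two ends of $\gamma$ if $i=k$). Call these four visits *switch $i$*. Every piece contains at least two visits, so different switches are disjoint.

Let $\omega$ be the skeleton of the trip. Choose $g\in\mathbb F_2^k$ uniformly, and put $\omega_0=\sigma^g\omega$, where $\sigma^g=\prod_i\sigma_i^{g_i}$. By the symmetry of $Q$, the pair $(\omega_0,g)$ has probability

$$2^{-k}\Pr(\sigma^g\omega_0)=f(\omega_0)\prod_{i=1}^kq_i(\omega_0,g_i),$$

where $f$ does not depend on $g$, and $q_i$ is the product of the four factors $Q$ at switch $i$.

Condition on $A$ and $\omega_0$. The pairs consisting of $g_i$ and the four reports at switch $i$ are then independent over $i$. Call their laws $\pi_i$. The remaining reports are independent of these pairs and can be generated from $\omega_0$. By Lemma 2, $q_i=K^{-4}(1+o(1))$, so each $g_i$ is within $o(1)$ of uniform. All these conditional laws can be sampled in polynomial time, by simulating visits and rejecting on the exit ports.

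Let $x_0,x_0'$ be the initial and final slots of $\omega_0$. Then

$$\mathrm{Adv}=\mathbf E\big[(-1)^{g_1+\dots+g_k}\,\Psi\big],\qquad \Psi=\mathcal D(A,x_0,x_0',y)-\mathcal D(A,x_0',x_0,y), \tag{5}$$

where the integrand is taken to be zero if the trip misses $\mathcal R$. Note that $|\Psi|\le1$, and that $\Psi$ is a function of $A$, $\omega_0$ and the reports alone.

*Step 3: Amplification.* Let $\pi_i'$ be the law obtained by choosing $g_i$ uniformly and producing the four reports with $\operatorname{Sim}$, from independent commitments to the port pairs that $g_i$ prescribes. By Lemma 3,

$$\|\pi_i-\pi_i'\|_1\le2\big(4/20+o(1)\big)\le1/2 .$$

For $I\subseteq\{1,\dots,k\}$, let $\Phi(I)$ be the expectation in (5) with $\pi_i$ replaced by $\pi_i'$ for $i\in I$. The sum $\sum_I(-1)^{|I|}\Phi(I)$ is an average of integrals against the signed measure $\bigotimes_i(\pi_i-\pi_i')$. Its absolute value is therefore at most $2^{-k}$, and

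$$|\mathrm{Adv}|=|\Phi(\emptyset)|\le2^{-k}+2^k\max_{I\ne\emptyset}|\Phi(I)|. \tag{6}$$

Fix $I\neq\emptyset$ and $i\in I$. Given $A_2$ and four challenge vectors $z_1,\dots,z_4$, choose $A_1$ uniformly and run the experiment defining $\Phi(I)$. At switch $i$, use $A_1u_j+z_j$ in place of the commitment to the $j$th port vector $u_j$. Output the integrand of (5).

If the $z_j$ are LPN samples, the output has mean $\Phi(I)$. If they are uniform, $g_i$ is a fair bit independent of $\Psi$ and of the other $g_j$, so the mean is zero. The size of this test is bounded by one polynomial for all $I$. The LPN assumption therefore makes the maximum in (6) negligible. Since $2^k\le2\lambda^c$, we obtain $|\mathrm{Adv}|=O(\lambda^{-c})$, and $c$ was arbitrary. ■

## V. Endpoint Localization

**Theorem 2** *A randomized algorithm running in time polynomial in $\lambda$ produces a sensor network with two hosts $s_1,s_2$ and routing tables $\theta^{s_1},\theta^{s_2}$, with polynomial expected path length, such that the following hold for the endpoint pairs $(s_1,s_2)$ and $(s_2,s_1)$.*

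1. *Under either pair, a transmission is loopless with probability $1-O(1/\lambda)$.*
2. *With probability at least $1-2^{-\lambda}$ over the construction, some rule determines the pair from the set of sensors activated by one transmission, with error $O(1/\lambda)$ under either pair.*
3. *Assume LPN. Let the pair be uniform. A polynomial-size circuit given both tables and any polynomial number of independent reports from that pair identifies it with probability at most $1/2$ plus a negligible function. This probability includes the randomness of the construction.*

*Proof:* Choose $A$ uniformly and take $F=\lambda^2$. The left end is a one-way line

$$*\to\ell_1\to\dots\to\ell_N\to *,$$

and the right end is a one-way ring of $N$ sensors, numbered in the direction of travel. All these arcs have weight one, and each sensor carries one slot. Host $s_1$ sits next to $\ell_1$ and host $s_2$ next to $\ell_N$. Messages from $s_1$ to $s_2$ follow $\mathcal N(\mathcal L,\mathcal R)$, and messages from $s_2$ to $s_1$ follow $\mathcal N(\mathcal L^{\mathsf T},\mathcal R)$. The tables differ only on the line, where a message either moves toward its destination or is deflected along a link. Part 3 is then Lemma 6.

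We next find the direction from one report when $A$ is good. By Lemma 5, we may work in the contracted network and regard the strands as known.

First, some strand joins the line to the ring with probability $1-O(1/\lambda)$. The probability of no deflection at all is $(1+F/N)^{-N}\le1/F$. During a trip the layer index performs a simple random walk, so each trip reaches the ring with probability $1/(T+1)$. A trip that fails returns to a uniform position on the line. The message is then delivered without another deflection with probability

$$\frac1N\sum_{j=1}^N(1+F/N)^{-j}\le\frac1F .$$

The expected number of failed trips before the first success is at most $T$. The ring is therefore missed with probability at most $(T+1)/F=O(1/\lambda)$.

Call an entry to or exit from the line or ring by a link a *contact*. Given the path up to the preceding contact, the next contact occurs at a specified sensor with probability at most $2F/N$. Indeed, entries are uniform, each step is deflected with probability at most $F/N$, and a full lap of the ring has probability at most $1/2$. Except with probability $O(\lambda^{-4}+\lambda^{14}F/N)=O(\lambda^{-4})$, the contacts are at distinct, nonadjacent sensors, and none is at $\ell_1$.

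Define the *jump* at a contact to be the count at its sensor minus the count at the preceding sensor in the numbering. Every arrival at a sensor is followed by a departure, which gives the following values.

| Location | Jump at an entry | Jump at an exit |
|---|---|---|
| Ring | 1 | 0 |
| Line, message from $s_1$ | 1 | 0 |
| Line, message from $s_2$ | 0 | 1 |

A strand joining the line to the ring has one entry and one exit. Its two jumps differ if $s_1$ is the sender, and agree if $s_2$ is. This rule has error $O(1/\lambda)$.

Finally, replace every sensor by $J'$ clones, and let each move choose a uniform clone of its target. For a large polynomial $J'$, Markov's inequality and a union bound show that no clone is repeated, except with probability $O(1/\lambda)$. This gives part 1. On that event the activated set determines the original counts, which gives part 2. The new report can be sampled efficiently from the original one, so part 3 is preserved. ■

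Probes with known endpoints can be simulated from the tables. Part 3 therefore also covers any polynomial-time probe schedule, adaptive or not.

## VI. Routing Parameter Estimation

A *routing estimator* receives $n,L,\epsilon$ and independent reports from an arbitrary routing with $n$ sensors and expected length at most $L$. With probability at least $2/3$, it must output a routing on the same sensors whose report law is within $\epsilon$ of the true one in total variation. Failure to terminate counts as a separate outcome. This definition does not ask the estimator to separate routings that have the same report law.

The task is statistically easy. Rounding each row of a routing to within $\epsilon/(L+1)$ in total variation changes its report law by at most $\epsilon$. The class thus has an $\epsilon$-cover whose logarithmic size is $O(n^2\log(n(L+1)/\epsilon))$. Minimum distance estimation [17] then needs only polynomially many reports.

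Theorem 2 does not immediately make this task hard, because the hidden bit must be computed from whatever routing the estimator returns. We use ends designed for that purpose. Let both ends have four sensors, named $1,2,3,4$ on the left and $1',2',3',4'$ on the right, with internal weights

$$\begin{pmatrix}0&1&4&0\\0&0&2&3\\3&0&0&3\\2&4&0&0\end{pmatrix}. \tag{7}$$

The row and column sums are both $(5,5,6,6)$. Half the slots are at the first sensor and half at the second. On the left, $*$ is joined to sensor $1$ by an edge of weight one. Take $F=1$.

For $\eta\in\{\pm1\}^2$, let $\mathcal N_\eta$ have its left end transposed if $\eta_1=-1$ and its right end transposed if $\eta_2=-1$. Call $\eta_1\eta_2$ its *parity*. For a routing in which every sensor has a finite positive mean count $\rho_x=\mathbf Ey_x$, define

$$\Gamma=(I-P)^{-1}\operatorname{diag}(\rho)^{-1}.$$

By (N1), the four networks have the same $\rho$, namely $\rho_x=w(x)$.

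**Lemma 7** *The networks $\mathcal N_\eta$ have the following properties.*

1. *If $A$ is good, networks of opposite parity have report laws at total variation distance $\Omega(\lambda^{-2})$.*
2. *The entries $\Gamma_{xz}$ with $\{x,z\}\ne\{3,4\},\{3',4'\}$ are symmetric and independent of $\eta$. Changing $\eta_1$ only exchanges $\Gamma_{34}$ with $\Gamma_{43}$. Changing $\eta_2$ only exchanges $\Gamma_{3'4'}$ with $\Gamma_{4'3'}$.*

*Proof:* Networks of equal parity have the same report law, by (N2). Consider the following event in the contracted network. Sensor $1$ is activated twice, the other seven end sensors once each, and there are exactly two strands, which join $1$ to $2'$ and $2$ to $1'$.

Such a transmission goes once around a loop, in one of two directions. In (7), the only Hamiltonian path from $1$ to $2$ is $1,3,4,2$, with weight product $48$. The only one from $2$ to $1$ is $2,3,4,1$, with weight product $12$. Transposition exchanges these values. By (1), all other factors are common to the two directions and to the four networks.

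The event therefore has probability $(48^2+12^2)\kappa$ for parity $+1$ and $2\cdot48\cdot12\,\kappa$ for parity $-1$, with a common factor $\kappa$. Each of the two crossings succeeds with probability $1/(T+1)$, and the remaining choices have constant probability. Hence $\kappa=\Omega(\lambda^{-2})$. By Lemma 5, the event can be recognized from the report with error $O(\lambda^{-4})$. This proves part 1.

For part 2, $\Gamma^{-1}$ has entries $w(x)\mathbf 1\{x=z\}-w(x,z)$. Changing both signs therefore transposes $\Gamma$. Deleting row and column $v\in\{3,4\}$ from $\Gamma$ corresponds to a Schur complement of $\Gamma^{-1}$, which adds $w(x,v)w(v,z)/6$ to each $w(x,z)$. From (7):

* Deleting $3$ leaves weights $1,2,4$, in both directions, on the pairs $\{1,2\},\{1,4\},\{2,4\}$.
* Deleting $4$ leaves weights $1,4,2$, in both directions, on the pairs $\{1,2\},\{1,3\},\{2,3\}$.

In either case the reduced end is symmetric, so it does not depend on $\eta_1$. Thus only $\Gamma_{34}$ and $\Gamma_{43}$ can depend on $\eta_1$. Likewise only $\Gamma_{3'4'}$ and $\Gamma_{4'3'}$ can depend on $\eta_2$. Since changing both signs transposes $\Gamma$, part 2 follows. ■

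**Theorem 3** *Assume LPN. No routing estimator runs in time polynomial in $n$, $L$ and $1/\epsilon$.*

*Proof:* Let $A$ be good, and let $(\hat\mu,\hat P)$ have report law within $\epsilon$ of that of $\mathcal N_\eta$. We show that for a sufficiently small inverse polynomial $\epsilon$, the parity of $\eta$ can be computed efficiently from $A$ and $(\hat\mu,\hat P)$. Below, $\mathrm{poly}$ denotes polynomials in $\lambda$ that do not depend on $\epsilon$.

We first control the tails of the estimated routing. In $\mathcal N_\eta$, sensor $x$ is activated with probability $\rho_x/[(I-P)^{-1}]_{xx}$. By (N3) this is at least some $h=1/\mathrm{poly}$. Choose a polynomial $\ell$ such that the length exceeds $\ell$ with probability at most $h/8$, and require $\epsilon\le h/8$.

Under the estimate, each sensor is then activated with probability at least $h/2$, while the length exceeds $\ell$ with probability at most $h/4$. By the strong Markov property, the estimated walk started at any sensor has length greater than $\ell$ with probability at most $1/2$. Both routings therefore have polynomially bounded sixth moments of length. A maximal coupling and the Cauchy–Schwarz inequality show that their count moments of degree at most three differ by at most $\mathrm{poly}\cdot\epsilon^{1/2}$.

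For $x\ne z$, summing over the order of the visits gives these cases of Kac's moment formula [18]:

$$\begin{aligned}
\mathbf E[y_x(y_x+1)]&=2\rho_x^2\,\Gamma_{xx},\\
\mathbf E[y_xy_z]&=\rho_x\rho_z(\Gamma_{xz}+\Gamma_{zx}),\\
\mathbf E[y_x(y_x+1)y_z]&=2\rho_x^2\rho_z\big(\Gamma_{xx}(\Gamma_{xz}+\Gamma_{zx})+\Gamma_{xz}\Gamma_{zx}\big).
\end{aligned}$$

Since $\rho_x,\hat\rho_x\ge h/2$, the two routings agree to within $\mathrm{poly}\cdot\epsilon^{1/2}$ on $\rho$, on the diagonal of $\Gamma$, and on the sum and product of each pair $\Gamma_{xz},\Gamma_{zx}$. By the quadratic formula, they agree on each unordered pair to within $\mathrm{poly}\cdot\epsilon^{1/4}$.

By part 2 of Lemma 7, every way of ordering these pairs gives one of the four matrices $\Gamma$. Compute $\hat\Gamma$, and let $\hat\eta$ index the nearest of the four in the maximum norm. The distance to it is at most $\mathrm{poly}\cdot\epsilon^{1/4}$.

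A routing is recovered from $\rho$ and $\Gamma$ by

$$P=I-\operatorname{diag}(\rho)^{-1}\Gamma^{-1},\qquad \mu=\rho(I-P).$$

The entries of $\Gamma^{-1}$ for $\mathcal N_{\hat\eta}$ are polynomially bounded. For small enough inverse polynomial $\epsilon$, each row of $(\hat\mu,\hat P)$ is therefore within $\mathrm{poly}\cdot\epsilon^{1/4}$ of the corresponding row for $\mathcal N_{\hat\eta}$. Coupling the two walks step by step gives a bound of the same form for their report laws.

The report laws of $\mathcal N_\eta$ and $\mathcal N_{\hat\eta}$ are thus within $\epsilon+\mathrm{poly}\cdot\epsilon^{1/4}$. Choose $\epsilon$ so that this is $o(\lambda^{-2})$. By part 1 of Lemma 7, $\hat\eta$ has the same parity as $\eta$.

A polynomial-time routing estimator would consequently tell $\mathcal N_{(1,1)}$ from $\mathcal N_{(1,-1)}$ with success probability at least $2/3-2^{-\lambda}$ in each case. This contradicts Lemma 6. ■

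## VII. Summary and Future Work

Under the LPN assumption, unordered activations can determine the endpoints of a Markov route while concealing them from every efficient estimator, and polynomially many further observations do not help. General Markov routings also cannot be fitted efficiently from their activation counts. Any guarantee of success for a polynomial-time method, such as those proposed in [1] and [3], must therefore restrict the networks or the task. Theorem 1 gives one such restriction.

Some computational assumption is needed for Theorem 2. Two efficiently samplable distributions that are statistically far apart and computationally indistinguishable yield pseudorandom generators [19]. Long paths are also needed, since dynamic programming over subsets evaluates the sum over orderings in polynomial time for paths of logarithmic length.

The polynomials in our construction have very large degree, and the theorems make no claim about the networks met in practice. It would be useful to find structural conditions, such as bounds on degree or mixing time, under which efficient localization is possible with both endpoints unknown. Theorem 3 concerns activation counts and inverse-polynomial accuracy. We leave open its analogues for activated sets and for constant accuracy.
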